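\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dn}{\partial_\nu}
\newcommand{\Ot}{\widetilde O}

\begin{document}

\title{Bilinear null controllability of a non-homogeneous Fokker--Planck equation on smooth convex domains: compactly supported profiles and the exponent $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the equation $\dot y=\Delta y+u(t)\cdot(\nabla y+b)$ with Dirichlet conditions on a smooth bounded convex domain of $\R^N$, $N\ge2$. Its linearization is never null controllable. We prove that, for every nonzero compactly supported profile $b\in H^1$, the equation itself is locally null controllable in small time by controls that are small in $L^p$, $1\le p<4/3$. For $p\ge 4/3$ this statement fails for some smooth $b$. For the same profiles and $p<4/3$, all initial states can be driven to zero in one fixed time, and this time can be taken arbitrarily short if and only if $b$ is not a gradient. Bounded open-loop controls achieve any prescribed exponential decay rate.
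\end{abstract}

\section{Introduction}
The subject of this paper is the bilinear system
\begin{equation}\label{sys}
\begin{cases}
\dot y(t,x)=\Delta y(t,x)+\sum_{i=1}^N u_i(t)\Big(\dfrac{\partial y}{\partial x_i}(t,x)+b_i(x)\Big), & (t,x)\in(0,T)\times\Omega,\\
y(t,x)=0, & (t,x)\in(0,T)\times\partial\Omega,\\
y(0,\cdot)=y_0\in L^2(\Omega),
\end{cases}
\end{equation}
in a bounded domain $\Omega\subset\R^N$, $N\geq2$. The profile $b=(b_1,\dots,b_N)$ is given, and the control $u=(u_1,\dots,u_N)$ depends on time only. The system models a quantity that diffuses, is carried by a uniform flow and is absorbed at the wall.

\medskip

Ammari, Ouzahra and Yahyaoui \cite{AOY} showed that a control minimizing a quadratic cost over an infinite horizon stabilizes \eqref{sys} strongly. They also observed that the usual observation inequalities of bilinear stabilization (see \cite{Ouz}) fail here, because the control operator is skew-adjoint. Since the zero control already gives exponential decay, it remains to find out how much a control can gain. Can it produce any decay rate, or bring the state exactly to rest, and for which $b$?

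The closest earlier results rely on the linearized system. Breiten, Kunisch and Pfeiffer \cite{BKP} accelerate the convergence of Fokker--Planck equations under a Hautus condition on the profile. Alabau-Boussouira, Cannarsa and Urbani \cite{ACU} obtain exact controllability with an unbounded control operator when the linearization is null controllable, and apply this to Fokker--Planck equations in one dimension. For multiplicative potentials on tori, \cite{DPU} gives approximate controllability in every dimension and exact controllability in dimension one. The exact results of \cite{DL} use controls that depend on $x$. For $N\ge2$, the linearization of \eqref{sys} is not null controllable for any $b$ (Remark \ref{rem:lin}), and we know of no earlier exact controllability result for \eqref{sys}.

\medskip

Our aim is to answer the above questions when $\Omega$ is smooth and convex (more generally, under (H1) below) and $b\in H^1$ is \emph{any} nonzero field with compact support in $\Omega$. No spectral or genericity condition is placed on $b$. We prove the following.
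\begin{itemize}
\item For $1\le p<4/3$, small states can be driven exactly to zero in any time by controls that are small in $L^p$ (Theorem \ref{thm:local}).
\item For these $p$, all states can be driven to zero in one fixed time. Bounded controls give any exponential decay rate (Theorem \ref{thm:global}).
\item For these $p$, all states can be driven to zero in arbitrarily short time if and only if $b$ is not a gradient (Theorem \ref{thm:curl}).
\item On every such domain there is a smooth $b$ for which the first statement fails for all $p\ge4/3$ (Theorem \ref{thm:sharp}).
\end{itemize}

The proof turns the absorbing wall into an actuator. In a moving frame, $u$ is the velocity of the domain. A shake of amplitude $r$ and very short duration $\delta$ erases the state in a layer along the wall, and the shape of the shake prescribes the thickness of this layer as a function of the normal. We use $b$ to create an oscillating state of size $a$, called the carrier, which returns almost to zero by itself. Erasing parts of the carrier then acts as a boundary control of size $ar^3$. The main errors have sizes $a^2$ and $r^2\delta$, so we need $a\ll r^3$ and $\delta\ll r^4$. At this threshold a shake costs $\int|u|^p\approx r^p\delta^{1-p}=r^{4-3p}$, which explains the exponent.

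The carrier is an instance of Coron's return method \cite{Cor}, and the final iteration in time follows Lebeau and Robbiano \cite{LR} (see also \cite{ACU,Mar}). Control by translation of the domain was studied for the Schr\"odinger equation in \cite{BC}. The link between deformations of the domain and boundary controls of the heat equation is used, at the linearized level, in \cite{Tou}. Our counterexample is a quadratic drift in the sense of Beauchard and Marbach \cite{BM}.

\medskip

Section \ref{sec2} fixes the assumptions and collects some estimates. In Section \ref{sec3} we construct the controls, first for small states and then for arbitrary ones. Section \ref{sec4} contains the counterexample.

\section{Setting of the problem and preliminary estimates}\label{sec2}
Let $H=L^2(\Omega)$, with norm $\|\cdot\|$ and scalar product $\langle\cdot,\cdot\rangle$. Let $V=H^1_0(\Omega)$, with norm $\|\nabla\cdot\|$, and $V^*=H^{-1}(\Omega)$. We write $A$ for the Dirichlet Laplacian, $S(t)=e^{tA}$, and $(\lambda_j,\phi_j)$ for the eigenvalues and orthonormal eigenfunctions of $-A$. The outer normal is $\nu$, the signed distance to $\partial\Omega$ is $d$ (positive inside), and $|\psi|_k$ is the norm of $C^k(\overline\Omega)$. We assume:
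\begin{itemize}
\item[(H1)] $N\ge2$, and $\Omega$ is bounded, connected and of class $C^\infty$. There is a point of $\partial\Omega$ with nonzero Gauss curvature whose outer normal is not the outer normal at any other point.
\item[(H2)] $b\in H^1(\Omega)^N$ has compact support in $\Omega$, and $b\ne0$.
\end{itemize}
Every smooth bounded convex domain satisfies (H1): take a boundary point farthest from the origin. By (H1) and the inverse function theorem, there is an open coordinate patch $\Gamma_0\subset\partial\Omega$ such that
\begin{equation}\label{gauss}
\nu:\Gamma_0\to\nu(\Gamma_0)\subset\mathbb S^{N-1}\ \text{ is a diffeomorphism},\qquad \nu^{-1}(\nu(\Gamma_0))=\Gamma_0 .
\end{equation}

The following energy estimate is standard and rests on $\langle u\cdot\nabla y,y\rangle=0$; compare \cite[Lemma 1]{AOY}.

\begin{lem}\label{lem:energy}
Let $u\in L^2(0,T;\R^N)$, $y_0\in H$, $f_1\in L^1(0,T;H)$ and $f_2\in L^2(0,T;V^*)$. The problem
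\begin{equation}\label{lin}
\dot y=Ay+u\cdot\nabla y+f_1+f_2,\qquad y(0)=y_0,
\end{equation}
has a unique solution in $C([0,T];H)\cap L^2(0,T;V)$. With $C$ independent of $u$ and $T$,
\[
\|y\|_{L^\infty(H)}+\|y\|_{L^2(V)}\le C\big(\|y_0\|+\|f_1\|_{L^1(H)}+\|f_2\|_{L^2(V^*)}\big).
\]
If $f_2=0$, then $\|y(t)\|\le\|y_0\|+\|f_1\|_{L^1(0,t;H)}$.
\end{lem}

In particular, the final state of \eqref{sys} is an affine $1$-Lipschitz function of $y_0$ and a continuous function of $u\in L^2$. We say that $u$ \emph{steers $y_0$ to zero in time $T$} if $u\in L^2(0,T';\R^N)$ for all $T'<T$ and $\|y(t)\|\to0$ as $t\uparrow T$. The controls we construct are step functions on each $[0,T']$.

For $\psi\in H$, let $\varphi$ solve the adjoint system $-\dot\varphi=A\varphi-u\cdot\nabla\varphi$, $\varphi(T)=\psi$. Define the path $X$ and the function $\Psi$ by
\begin{equation}\label{frame}
X(t)=-\int_t^Tu(s)\,ds,\qquad \varphi(t,x)=\Psi(t,x+X(t)).
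\end{equation}
Then $\partial_t\Psi+\Delta\Psi=0$ in the moving domain $\Omega+X(t)$, and solutions of \eqref{sys} satisfy
\begin{equation}\label{dual}
\langle y(T),\psi\rangle=\langle y_0,\varphi(0)\rangle+\int_0^TG(t,X(t))\cdot\dot X(t)\,dt,\qquad G(t,\xi)=\int b(x)\Psi(t,x+\xi)\,dx .
\end{equation}

We use two known properties of the heat semigroup. By the spectral theorem and elliptic regularity, with $k_0=N+3$,
\begin{equation}\label{smooth}
|S(t)\phi|_5\le C(\operatorname{Re}t)^{-k_0}e^{-\lambda_1\operatorname{Re}t/2}\|\phi\|,\qquad \operatorname{Re}t>0 .
\end{equation}
Moreover, for every nonempty open set $\Gamma\subset\partial\Omega$ there is $C$ such that
\begin{equation}\label{obs}
\|S(\tau)\psi\|\le e^{C/\tau}\|\dn S(\cdot)\psi\|_{L^2((0,\tau)\times\Gamma)},\qquad \psi\in V,\quad 0<\tau\le1 .
\end{equation}
This is the boundary form of the observability inequality of \cite{FI,FZ}. It follows from the interior form by enlarging $\Omega$ near $\Gamma$.

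Finally, diffusion can be neglected along a fast closed path.

\begin{lem}\label{lem:fast}
Let $X:[0,\delta]\to\R^N$ be Lipschitz with $X(0)=X(\delta)=0$, and let $u=\dot X$. Suppose that $y_0\in V$ and that the supports of $y_0$ and $b$ lie at distance more than $2\max|X|$ from $\partial\Omega$. Then the solution of \eqref{sys} satisfies
\[
\Big\|y(\delta)-y_0-\oint b(\cdot-X)\cdot dX\Big\|\le C\sqrt\delta\,\big(\|y_0\|_V+\|u\|_{L^1}\big).
\]
\end{lem}
\begin{pf}
The function $w(t,x)=y_0(x+X(t))+\int_0^tu(s)\cdot b(x+X(t)-X(s))\,ds$ has compact support in $\Omega$. It solves $\dot w=u\cdot(\nabla w+b)$, and $\|w(t)\|_V\le\|y_0\|_V+C\|u\|_{L^1}$. Apply Lemma \ref{lem:energy} to $y-w$, with $f_2=\Delta w$.
\end{pf}

\section{Construction of the controls}\label{sec3}

\subsection{Effect of a pulse}
Let $\mathcal R$ be the set of functions $\rho$ on $\mathbb S^{N-1}$ with $\|\rho-1\|_{C^2}\le c_0$. We take $c_0$ so small that $\rho\ge1/2$ and that $\tilde\rho(\xi)=|\xi|\rho(\xi/|\xi|)$ is convex, with $|\nabla\tilde\rho|\le2$. Let $M$ be a large integer, and let
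\[
0<r\le M^{-2},\qquad 0<\delta\le r^4 .
\]
Fix a $1/M$-dense set $\{\theta_1,\dots,\theta_n\}\subset\mathbb S^{N-1}$ with $n\le CM^{N-1}$. For $\rho\in\mathcal R$ put
\[
\xi_l=-r\nabla\tilde\rho(\theta_l),\qquad \xi_*=-\frac1{4n}\sum_{l=1}^n\xi_l .
\]
Let $X$ be the following path. For $l=1,\dots,n$ it goes from $0$ straight to $\xi_l$ and back, at constant speed and in time $\delta/(5n)$. It then goes to $\xi_*$ and back in the same way, in time $4\delta/5$. We call $u=\dot X$ the \emph{pulse of shape $\rho$}. It depends continuously on $\rho$, and
\begin{equation}\label{path}
|X|\le2r,\qquad |u|\le \frac{Cnr}\delta,\qquad \int_0^\delta X(t)\,dt=0 .
\end{equation}
By convexity and homogeneity, $\nabla\tilde\rho(\theta_l)\cdot\theta\le\rho(\theta)$, with equality for $\theta=\theta_l$. Since $|\xi_*|\le r/2$, it follows that
\begin{equation}\label{support}
r\rho(\theta)-\frac{4r}M\le\max_t\,(-X(t)\cdot\theta)\le r\rho(\theta),\qquad\theta\in\mathbb S^{N-1}.
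\end{equation}
The pulse acts on the state of \eqref{sys} by an affine map $y\mapsto Uy+\gamma$, with $\|U\|\le1$.

\begin{lem}\label{lem:pulse}
Fix a collar $\mathcal C=\{0\le d\le d_0\}$. Let $\psi\in C^5(\overline\Omega)$ and $z\in H\cap C^2(\mathcal C)$ vanish on $\partial\Omega$. For large $M$, and with $C$ independent of $M,r,\delta,\rho$,
\begin{gather}
\|U^*\psi-\psi\|\le Cr|\psi|_2,\label{p1}\\
\Big|\langle z,U^*\psi-\psi\rangle+\frac{r^3}3\int_{\partial\Omega}\rho(\nu)^3\,\dn z\,\dn\psi\Big|\le\frac{Cr^3}M\big(\|z\|+\|z\|_{C^2(\mathcal C)}\big)|\psi|_2,\label{p2}\\
\|\gamma\|\le Cnr\sqrt\delta,\qquad|\langle\gamma,\psi\rangle|\le Cnr^2\delta\,|\psi|_5 .\label{p3}
\end{gather}
\end{lem}
\begin{pf}
For \eqref{p1} and \eqref{p2} we may assume $|\psi|_2=1$. Let $W$ be the Brownian motion with generator $\Delta$. The Feynman--Kac formula gives
\[
U^*\psi(x)=\mathbb E\big[\psi(x+W_\delta);\ x+W_t-X(t)\in\Omega\text{ for all }t\le\delta\big].
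\]
Since $\delta\le r^4$, the event $E=\{\max_{t\le\delta}|W_t|\le r^{3/2}\}$ has probability at least $1-Ce^{-c/r}$. Restricting the expectation to $E$ therefore costs $O(r^4)$.

If $d(x)>3r$, no path in $E$ leaves $\Omega$. If $d(x)\le3r$, let $\bar x$ be the nearest boundary point and set $e(x)=d(x)-r\rho(\nu(\bar x))$. On $E$, Taylor's formula and \eqref{support} give
\[
\min_t d\big(x+W_t-X(t)\big)=\min_t\big(d(x)+X(t)\cdot\nu(\bar x)\big)+O(r^{3/2})=e(x)+O(r/M).
\]
There are thus three cases.
\begin{itemize}
\item If $d(x)>3r$ or $e(x)>Cr/M$, all paths in $E$ survive. As $E$ is invariant under $W\mapsto-W$, Taylor's formula gives $U^*\psi(x)=\psi(x)+O(r^4)$.
\item If $e(x)<-Cr/M$, no path in $E$ survives, and $U^*\psi(x)=O(r^4)$.
\item The remaining points form a set of measure $O(r/M)$ in $\{d\le3r\}$, on which $\psi$ and $U^*\psi$ are $O(r)$.
\end{itemize}
This proves \eqref{p1}. It also shows that $\langle z,U^*\psi-\psi\rangle=-\int_{\{e<0\}}z\psi$, up to the error allowed in \eqref{p2}. Now $z\psi=d^2\,\dn z(\bar x)\,\dn\psi(\bar x)+O(d^3)\|z\|_{C^2(\mathcal C)}$, and integration in normal coordinates yields \eqref{p2}.

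The path $X$ retraces each of its segments, so every time-independent field has zero circulation along it. Lemma \ref{lem:fast} then gives the first bound in \eqref{p3}.

For the second bound we use \eqref{dual} with $T=\delta$ and $y_0=0$. The function $\Psi$ is bounded by $|\psi|_0$. On a fixed neighbourhood of $\operatorname{supp}b$ it solves the backward heat equation with final value $\psi$. By interior estimates up to the final time, $\partial_t^2G$ and $\partial_t\nabla_\xi G$ are $O(|\psi|_5)$ for $|\xi|\le2r$, uniformly in $\delta$. Hence
\[
G(t,\xi)=G(0,\xi)+t\,\partial_tG(0,0)+O(r\delta|\psi|_5).
\]
The first term has zero circulation. The second contributes nothing, since $\int t\dot X\,dt=-\int X\,dt=0$. The length of the path is at most $Cnr$, and the bound follows.
\end{pf}

\subsection{The carrier}
From now on all parameters are functions of a small number $\mu>0$. We write $\alpha\lesssim\alpha'$, or $\alpha=\Ot(\alpha')$, if for each $\epsilon>0$ we have $|\alpha|\le\mu^{-\epsilon}\alpha'$ for all small $\mu$, uniformly in the other variables. We write $O(\mu^\infty)$ for a quantity that is $O(\mu^k)$ for every $k$. Set
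\[
L=\log(1/\mu),\qquad\tau=L^{-1/8}.
\]
Thus $e^{C/\tau}\lesssim1$ for every $C$.

Fix $g\in H\setminus\{0\}$ with compact support in $\Omega$, and a collar $\mathcal C$ disjoint from this support. The next lemma provides a trajectory driven by $g$ that returns almost to zero, although its boundary flux is rarely small.

\begin{lem}\label{lem:carrier}
There is a nonempty open set $\Gamma\Subset\Gamma_0$ with the following property. For small $\mu$ there is a step function $v$, supported in $[0,3\tau]$, such that
\[
z(t)=\int_0^tv(s)S(t-s)g\,ds\qquad\text{and}\qquad\zeta=\dn z
\]
satisfy, for $0\le t\le4\tau$ and $\|\phi\|\le1$,
\begin{gather}
\|v\|_\infty+\|z(t)\|+\|z(t)\|_{C^2(\mathcal C)}+\|\zeta\|_{C^1([0,4\tau]\times\partial\Omega)}\lesssim1,\label{c1}\\
\|z(4\tau)\|=O(\mu^\infty),\qquad\int_0^{4\tau}\!\!\int_{\partial\Omega}\zeta(t)\,\dn S(5\tau-t)\phi=O(\mu^\infty),\label{c2}\\
\int_\tau^{2\tau}\!\!\int_\Gamma\frac{\mu^2}{\zeta^2+\mu^2}\lesssim\mu .\label{c3}
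\end{gather}
\end{lem}
\begin{pf}
Put $h=L^{-5/4}$, $m=\lceil L/\sqrt{\log L}\rceil$ and
\[
Df(t)=\sum_{j=0}^m(-1)^j\binom mjf(t-jh).
\]
Then $2^m\lesssim1$ and $mh\le\tau^2$. We take $v=Dv_0$, where $v_0$ is a step function supported in $[0,2\tau]$ with $|v_0|\le1$.

\emph{Step 1: \eqref{c1} and \eqref{c2} hold for every such $v_0$.} Extend $S(t)g$ by zero to $t<0$. Since $g$ vanishes near $\mathcal C$, this function solves the homogeneous Dirichlet heat equation near $\R\times\mathcal C$. It is therefore smooth on $\R\times\mathcal C$, with bounded derivatives. Together with $|v|\le2^m$, this gives \eqref{c1}.

If $F$ is holomorphic in the disc $|s|<\tau/2$, Cauchy's estimates give
\begin{equation}\label{diff}
\Big|\sum_{j=0}^m(-1)^j\binom mjF(jh)\Big|\le h^m\max_{[0,mh]}|F^{(m)}|\le(4\tau)^m\sup|F|=O(\mu^\infty)\sup|F| .
\end{equation}
Let $z_0$ be the trajectory generated by $v_0$, so that $z=Dz_0$. For $t>2\tau$ we have $z_0(t)=S(t-2\tau)z_0(2\tau)$, which is holomorphic in $\operatorname{Re}t>2\tau$. We obtain \eqref{c2} by applying \eqref{diff} to
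\[
F(s)=z_0(4\tau-s)\qquad\text{and}\qquad F(s)=\int_0^{4\tau-s}\!\!\int_{\partial\Omega}\dn z_0(t)\,\dn S(5\tau-t-s)\phi .
\]
In the last integral, $t$ runs along $[0,3\tau]$ and then along the complex segment $[3\tau,4\tau-s]$. Both functions are holomorphic and $\Ot(1)$ in the disc, by \eqref{smooth}.

\emph{Step 2: a lower bound for the kernel.} Let $k(t,x)=\dn S(t)g(x)$ for $t>0$, let $k=0$ for $t\le0$, and put $K=Dk$. Then $\zeta(t,x)=\int K(t-s,x)v_0(s)\,ds$.

The Laplace transform $\hat k(s,x)=\dn(s-A)^{-1}g(x)$ is holomorphic in the sector $\Sigma=\{|\arg s|<3\pi/4\}$. There $w=(s-A)^{-1}g$ is bounded in $H$ and solves $\Delta w=sw$ near $\mathcal C$. By local elliptic estimates, there is $C_1\ge1$ such that
\[
F_x(s)=C_1^{-1}(1+s)^{-k_0}\hat k(s,x)
\]
satisfies $|F_x|\le1$ in $\Sigma$ for all $x\in\partial\Omega$. By \eqref{obs} and the injectivity of $S(t)$, $k$ does not vanish identically on $(0,\infty)\times\Gamma_0$. So there are $s_0>0$, $c>0$ and a nonempty open set $\Gamma\Subset\Gamma_0$ with $|F_x(s_0)|\ge c$ for $x\in\Gamma$.

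Let $\omega$ be the harmonic measure of the segment $J=i[\pi/3,\pi]$ in $\Sigma\setminus J$. The map $s\mapsto s^{2/3}$ sends $\Sigma$ to a half-plane, so Hopf's lemma gives $\omega(s)\ge cs^{2/3}$ for small $s>0$. By the two-constants theorem, $|F_x(s_0)|\le(\max_{J/h}|F_x|)^{\omega(hs_0)}$. Hence
\[
\max_{s\in J/h}|\hat k(s,x)|\ge e^{-Ch^{-2/3}}=e^{-CL^{5/6}},\qquad x\in\Gamma .
\]
On $J/h$ we have $|1-e^{-sh}|\ge1$, and $\hat K=(1-e^{-sh})^m\hat k$. Thus $\int_0^\infty|K(t,x)|\,dt\ge e^{-CL^{5/6}}$. On the other hand, \eqref{smooth} and \eqref{diff}, with $F(s)=k(t-s,x)$, give $\int_\tau^\infty|K(t,x)|\,dt=O(\mu^\infty)$. Therefore
\begin{equation}\label{low}
\int_0^\tau|K(t,x)|\,dt\ge\vartheta:=\tfrac12e^{-CL^{5/6}}\quad(x\in\Gamma),\qquad\text{and}\qquad\vartheta^{-1}\lesssim1 .
\end{equation}

\emph{Step 3: choice of $v_0$.} Divide $[0,2\tau]$ into $n_0$ equal intervals $I_i$, and put $\zeta_i(t,x)=\int_{I_i}K(t-s,x)\,ds$. The Lipschitz constant of $K$ is at most $C2^m$. For $(t,x)\in(\tau,2\tau)\times\Gamma$, \eqref{low} therefore gives
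\[
\sum_i|\zeta_i(t,x)|\ge\vartheta-C2^m/n_0\ge\vartheta/2
\]
for a suitable $n_0\lesssim1$. So at each such point some index $i$ has $|\zeta_i(t,x)|\ge\vartheta/(2n_0)$.

Let the values of $v_0$ on the intervals be independent and uniformly distributed in $[-1,1]$. Integrating first with respect to the $i$-th value, we find
\[
\mathbb E\,\frac{\mu^2}{\zeta(t,x)^2+\mu^2}\le\frac12\int_\R\frac{\mu^2\,ds}{\zeta_i(t,x)^2s^2+\mu^2}=\frac{\pi\mu}{2|\zeta_i(t,x)|}\lesssim\mu .
\]
By Fubini's theorem, some realization of $v_0$ satisfies \eqref{c3}.
\end{pf}

\subsection{One control cycle}
We now interrupt the carrier by $M$ pulses. Set
\begin{equation}\label{param}
q=N(2N+7),\qquad M=\lceil\mu^{-2N-7}\rceil,\qquad\ell=\frac{4\tau}M,\qquad t_j=j\ell,\qquad r=\mu^P,\qquad\delta=r^4\mu^{4q},
\end{equation}
where $P$ is any fixed number larger than $(2N+7)(k_0+2)$. Then $nM\le C\mu^{-q}$ and $M^2\ell^{-k_0}r\to0$ as $\mu\to0$. In particular $r\le M^{-2}$ for small $\mu$.

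Given shapes $\rho_1,\dots,\rho_M\in\mathcal R$, let $y\mapsto U_jy+\gamma_j$ be the corresponding pulse maps. Consider the recursion
\begin{equation}\label{rec}
Y_0=y_0,\qquad Y_j=U_j\Big[S(\ell)Y_{j-1}+a\int_{t_{j-1}}^{t_j}v(s)S(t_j-s)g\,ds\Big]+\gamma_j .
\end{equation}
Between two pulses it follows the linear equation $\dot Y=AY+av(t)g$. We call these intervals the \emph{slow phases}. The linear part of $y_0\mapsto S(\tau)Y_M$, for fixed shapes, is $\Pi=S(\tau)U_MS(\ell)\cdots U_1S(\ell)$.

\begin{prop}\label{prop:cycle}
Let $\mu$ be small and $\eta>0$. There is $a\in(0,\mu\eta r^{-3}]$ with the following property. For every $y_0$ with $\|y_0\|\le\eta$ there are shapes $\rho_1,\dots,\rho_M\in\mathcal R$, depending continuously on $y_0$, such that
\[
\|S(\tau)Y_M\|\lesssim\mu^{1/2}\eta+r^6\mu^{3q},\qquad\|\Pi-S(5\tau)\|\lesssim M^{-1}.
\]
These bounds are uniform in $\eta$ and $y_0$.
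\end{prop}
\begin{pf}
Put $\sigma=\mu^{2N+6}$ and $a=3\ell\eta/(\sigma r^3)$. Then $ar^3\le12\tau\mu\eta\le\mu\eta$. Throughout the proof, $\phi$ is an arbitrary unit vector of $H$ and $\varphi(t)=S(5\tau-t)\phi$. By \eqref{smooth}, $|\varphi(t)|_5\lesssim1$ on $[0,4\tau]$.

\emph{Step 1: the shapes.} By \eqref{obs} and the Riesz representation theorem, there is $f\in L^2((\tau,2\tau)\times\Gamma)$, linear in $y_0$ and independent of $\phi$, such that
\[
\|f\|_{L^2}\le e^{C/\tau}\|y_0\|,\qquad\langle y_0,\varphi(0)\rangle=\iint f\,\dn\varphi .
\]
Extend $f$ by zero and put $\kappa_0=\eta^{-1}f\zeta/(\zeta^2+\mu^2)$. Then $\|\kappa_0\|_{L^1}\lesssim\mu^{-1}$. By \eqref{c3} and the Cauchy--Schwarz inequality,
\[
\|f-\eta\kappa_0\zeta\|_{L^1}=\Big\|\frac{\mu^2f}{\zeta^2+\mu^2}\Big\|_{L^1}\lesssim\mu^{1/2}\eta .
\]
Let $\kappa$ be the mollification of $\kappa_0$ at scale $\mu^2$ in the $N$ coordinates of $\R\times\Gamma_0$. Its support lies in the product of $(0,3\tau)$ and a fixed compact subset of $\Gamma_0$. Moreover $\|\kappa\|_{C^2}\lesssim\mu^{-2N-5}$, and $\iint(\kappa-\kappa_0)w\lesssim\mu\|w\|_{C^1}$ for every $w\in C^1([0,4\tau]\times\partial\Omega)$. With $w=\zeta\,\dn\varphi$ we get
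\begin{equation}\label{match}
\eta\iint\kappa\,\zeta\,\dn\varphi=\langle y_0,\varphi(0)\rangle+\Ot(\mu^{1/2}\eta).
\end{equation}
By \eqref{gauss}, the formula
\[
\rho_j(\nu(x))^3=1+\sigma\kappa(t_j,x),\qquad x\in\partial\Omega,
\]
defines a function $\rho_j$ on the sphere. It belongs to $\mathcal R$ because $\|\sigma\kappa\|_{C^2}\lesssim\mu$, and it depends continuously on $y_0$.

\emph{Step 2: the adjoint recursion.} Let $\psi_M=S(\tau)\phi$ and $\psi_{j-1}=S(\ell)U_j^*\psi_j$. Then
\[
\psi_j-\varphi(t_j)=\sum_{i>j}S(t_i-t_j)(U_i^*\psi_i-\psi_i).
\]
By \eqref{smooth} and \eqref{p1}, the $C^5$ norm of this sum is at most $CM\ell^{-k_0}r\max_i|\psi_i|_5\le M^{-1}\max_i|\psi_i|_5$. Hence
\begin{equation}\label{adj}
|\psi_j|_5\lesssim1,\qquad|\psi_j-\varphi(t_j)|_5\lesssim M^{-1}.
\end{equation}
Since $\psi_0=\Pi^*\phi$, the bound on $\Pi$ follows.

\emph{Step 3: the final state.} The recursion \eqref{rec} can be written as
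\[
Y_j-az(t_j)=U_jS(\ell)\big(Y_{j-1}-az(t_{j-1})\big)+a(U_j-I)z(t_j)+\gamma_j .
\]
Pairing with $\psi_j$ and summing over $j$, we obtain
\begin{equation}\label{four}
\langle S(\tau)Y_M,\phi\rangle=a\langle z(4\tau),\psi_M\rangle+\sum_j\langle\gamma_j,\psi_j\rangle+\langle y_0,\psi_0\rangle+a\sum_j\langle z(t_j),U_j^*\psi_j-\psi_j\rangle .
\end{equation}
The first term is $\eta\,O(\mu^\infty)$ by \eqref{c2}, since $a\le\eta\mu^{-3P}$. The second is $\Ot(Mnr^2\delta)=\Ot(r^6\mu^{3q})$ by \eqref{p3}. The third is $\langle y_0,\varphi(0)\rangle+\Ot(\eta/M)$ by \eqref{adj}.

For the fourth term, let $\Phi(t)=\int_{\partial\Omega}(1+\sigma\kappa)\,\zeta\,\dn\varphi$, so that $\Phi'\lesssim1$. By \eqref{p2}, \eqref{c1} and \eqref{adj}, this term equals
\[
-\frac{ar^3}3\sum_{j=1}^M\Phi(t_j)+\Ot(ar^3)=-\frac{ar^3}{3\ell}\int_0^{4\tau}\Phi+\Ot(ar^3)=-\frac\eta\sigma\int_0^{4\tau}\!\!\int_{\partial\Omega}\zeta\,\dn\varphi-\eta\iint\kappa\,\zeta\,\dn\varphi+\Ot(\mu\eta).
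\]
By \eqref{c2} and \eqref{match}, this is $-\langle y_0,\varphi(0)\rangle+\Ot(\mu^{1/2}\eta)$. The main parts of the last two terms of \eqref{four} cancel, and the proposition follows.
\end{pf}

\subsection{Local null controllability}

\begin{thm}\label{thm:local}
Assume (H1) and (H2), and let $1\le p<4/3$. For all $T>0$ and $\varepsilon>0$ there is $\eta>0$ such that every $y_0\in H$ with $\|y_0\|\le\eta$ is steered to zero in time $T$ by a control with $\|u\|_{L^p(0,T)}\le\varepsilon$.
\end{thm}
\begin{pf}
Choose $i$ with $b_i\ne0$ and take $g=b_i$. In \eqref{param}, choose $P$ so large that also $(4-3p)P\ge3q+2$. Set $\eta=\eta(\mu)=r^6\mu^{2q}$, so that $a\le r^3\mu^{2q}$.

Let $\|y_0\|\le\eta$, and take the shapes from Proposition \ref{prop:cycle}. The \emph{cycle designed for $y_0$} is the following control. For $j=1,\dots,M$, apply during a time $\ell$ the control whose $i$-th component is $av|_{(t_{j-1},t_j)}$ and whose other components vanish, and then apply the pulse of shape $\rho_j$. Finish with $u=0$ during a time $\tau$. The cycle lasts $5\tau+M\delta\le6\tau$.

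Let $y$ be the solution of \eqref{sys}. Let $Y$ solve the same equation with the transport term removed during the slow phases. The final value of $Y$ is $S(\tau)Y_M$. During the slow phases, by \eqref{p3},
\[
\|Y\|\le\eta+a\|v\|_{L^1}\|g\|+\sum_j\|\gamma_j\|\lesssim\eta+a+\mu^{-q}r\sqrt\delta\lesssim r^3\mu^q .
\]
The difference $y-Y$ solves \eqref{lin} with zero initial value and $f_1=0$, where $f_2=av\,\partial_iY$ during the slow phases and $f_2=0$ otherwise. Lemma \ref{lem:energy} gives
\begin{equation}\label{compare}
\|y-Y\|_{L^\infty(H)}\lesssim ar^3\mu^q\le\mu^q\eta .
\end{equation}
Since $r^6\mu^{3q}=\mu^q\eta$, the state at the end of the cycle is $\Ot(\mu^{1/2}\eta)$. For small $\mu$, its norm is therefore at most $\mu^{1/3}\eta$. By \eqref{path}, the cost of the cycle for small $\mu$ is
\[
\int|u|^p\le CM\delta\Big(\frac{nr}\delta\Big)^p+\|av\|_\infty^p\le C\mu^{-(5p-4)q}\,r^{4-3p}+r^3\le\mu^2,
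\]
because $5p-4<3$.

We now iterate. Let $\alpha=1/(18P+6q)$ and $\mu_{k+1}=\mu_k^{1+\alpha}$, so that $\mu_k^{1/3}\eta(\mu_k)=\eta(\mu_{k+1})$. Starting from $\|y_0\|\le\eta(\mu_0)$, run the cycles with parameters $\mu_0,\mu_1,\dots$, each designed for the current state. Their total duration is at most
\[
6\big(\log(1/\mu_0)\big)^{-1/8}\sum_{k\ge0}(1+\alpha)^{-k/8},
\]
and their total cost is at most $\sum_k\mu_k^2$. For small $\mu_0$ these numbers are less than $T$ and $\varepsilon^p$ respectively. During the $k$-th cycle, Lemma \ref{lem:energy} gives $\|y(t)\|\le\eta(\mu_k)+C\mu_k^{2/p}$, which tends to zero. An initial interval with $u=0$, on which the norm does not increase, makes the total time equal to $T$.
\end{pf}

\subsection{Global null controllability and rapid stabilization}

\begin{thm}\label{thm:global}
Assume (H1) and (H2).
\begin{itemize}
\item[(i)] For $1\le p<4/3$ there is $T_*>0$ such that every $y_0\in H$ is steered to zero in time $T_*$ by a control in $L^p(0,T_*;\R^N)$.
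\item[(ii)] For every $\lambda>0$ there is $T_\lambda>0$ with the following property. For every $y_0\in H$ there is a bounded control, vanishing after $T_\lambda$, such that $\|y(t)\|\le e^{-\lambda(t-T_\lambda)}$ for $t\ge T_\lambda$.
\end{itemize}
\end{thm}
\begin{pf}
Let $d_\Omega$ be the diameter of $\Omega$. Apply $u=(s,0,\dots,0)$ during the time $t=4d_\Omega/s$. The part of the final state due to $y_0$ is $e^{-s^2t/4}e^{-sx_1/2}S(t)(e^{sx_1/2}y_0)$, whose norm is at most $e^{-sd_\Omega/2}\|y_0\|$. The part due to $b$ has norm at most $4d_\Omega\|b_1\|$. Taking $s$ large, we bring any state into a fixed ball in time less than $1$. Free decay then brings it into any prescribed ball around $0$, in a time independent of $y_0$. Now (i) follows from Theorem \ref{thm:local}.

For (ii), let $\pi_\lambda$ be the orthogonal projection onto $H_\lambda=\operatorname{span}\{\phi_j:\lambda_j\le\lambda\}$. We use a single cycle from the proof of Theorem \ref{thm:local}, with $p=1$ and with $\mu$ small depending on $\lambda$. By the previous paragraph we may assume $\|y_0\|\le\eta/2$.

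For $w\in H_\lambda$ with $\|w\|\le\eta/2$, apply to $y_0$ the cycle designed for $y_0-w$, and call the final state $y_w$. It depends continuously on $w$. The recursion \eqref{rec} is affine in its initial value, and \eqref{compare} holds for any shapes. Proposition \ref{prop:cycle} therefore gives
\[
y_w=\Pi w+\Ot(\mu^{1/2}\eta)=S(5\tau)w+\Ot(\mu^{1/2}\eta).
\]
Hence $\|w-\pi_\lambda y_w\|\le(5\tau\lambda+\mu^{1/3})\eta\le\eta/2$ for small $\mu$. By Brouwer's theorem, the map $w\mapsto w-\pi_\lambda y_w$ has a fixed point. For this $w$ we have $\pi_\lambda y_w=0$ and $\|y_w\|\le1$. The free evolution of $y_w$ has the required decay.
\end{pf}

The controls in (ii) belong to $L^2(0,\infty;\R^N)$ and have finite quadratic cost, so they are admissible in the sense of \cite{AOY}. We next determine when the time in (i) can be made arbitrarily short.

\begin{thm}\label{thm:curl}
Assume (H1) and (H2), and let $1\le p<4/3$.
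\begin{itemize}
\item[(i)] If $\partial_ib_j\ne\partial_jb_i$ for some $i,j$, then every $y_0\in H$ is steered to zero in every time $T>0$ by a control in $L^p(0,T;\R^N)$.
\item[(ii)] Otherwise $b=\nabla\beta$ for some $\beta\in H^2(\Omega)$ with compact support, and no control steers $-\beta$ to zero in a time $T<\|\beta\|/\|\Delta\beta\|$.
\end{itemize}
\end{thm}
\begin{pf}
(i) Take $g=\partial_ib_j-\partial_jb_i$. We first show that, for $y\in H$ and $s\in\R$, the system can go from $y$ to any neighbourhood of $y+sg$ in arbitrarily short time. Since the solution maps are $1$-Lipschitz, we may assume $y\in C_c^\infty(\Omega)$.

Let $X$ run $k$ times around a square of area $|s|/k$ in the $(x_i,x_j)$-plane, with a vertex at $0$. For the appropriate orientation, Stokes' formula shows that $\oint b(\cdot-X)\cdot dX$ is $s$ times the mean of $g(\cdot-\xi)$ over the square. This tends to $sg$ in $H$ as $k\to\infty$. Fixing a large $k$ and letting $\delta\to0$ in Lemma \ref{lem:fast} proves the claim.

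Now apply Proposition \ref{prop:cycle} with this $g$ and $\eta=\|y_0\|+1$. As $\mu\to0$, both $\tau$ and $\|S(\tau)Y_M\|$ tend to zero. Fix $\mu$, and replace the integrals in \eqref{rec} by Riemann sums. Each slow phase becomes a finite sequence of free evolutions and jumps $y\mapsto y+sg$, and \eqref{sys} reproduces each jump with any accuracy. All maps involved are $1$-Lipschitz, so the errors at most add up. Thus a bounded control brings $y_0$ arbitrarily close to zero in a time less than $T/2$. Theorem \ref{thm:local} completes the proof.

(ii) Extended by zero, $b$ is curl-free in $\R^N$, so $b=\nabla\beta$. Each component of $\partial\Omega$ carries every normal direction, so (H1) implies that $\partial\Omega$ is connected. Hence $\beta$ is constant near $\partial\Omega$, and we take this constant to be zero. For $y_0=-\beta$, the function $y+\beta$ solves \eqref{lin} with zero initial value, $f_1=-\Delta\beta$ and $f_2=0$. Therefore $\|y(t)\|\ge\|\beta\|-t\|\Delta\beta\|$ for every control.
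\end{pf}

\section{A counterexample for $p\ge4/3$}\label{sec4}
We first bound the influence of a moving wall on the interior. Let $T\le1$ and $u\in L^2(0,T;\R^N)$, and define $X$ and $\Psi$ by \eqref{frame} with $\psi=\phi_1$. Put $\Psi_0(t)=e^{-\lambda_1(T-t)}\phi_1$ and
\[
\mathcal E=\int_0^T|X|\,dt+\Big(\int_0^T|X|^{1/2}|u|\,dt\Big)^2 .
\]
The exponent $4/3$ enters through H\"older's inequality, which gives
\begin{equation}\label{holder}
\mathcal E\le\big(\sqrt T+\|u\|_{L^{4/3}}^2\big)\|X\|_{L^2}.
\end{equation}

\begin{lem}\label{lem:wall}
Let $\mathcal B$ be a set of smooth functions that are supported in a common compact subset of $\Omega$ and bounded in every $C^k$ norm. There is $C$ such that, if $\max|X|$ is small enough,
\[
\Big|\int\big(\Psi(t_0)-\Psi_0(t_0)\big)w\Big|\le C\mathcal E,\qquad w\in\mathcal B,\quad0\le t_0\le T .
\]
\end{lem}
\begin{pf}
Let $\varrho(t)=|X(t)|+\epsilon$, where $\epsilon>0$ will tend to zero. Set $\chi(t,\xi)=\chi_0(d(\xi)/\varrho(t))$, where $\chi_0$ is smooth, vanishes on $(-\infty,2]$ and equals $1$ on $[3,\infty)$. The support of $\chi(t,\cdot)$ lies in both $\Omega$ and $\Omega+X(t)$.

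Let $F$ be either $\Psi_0$ or $S(t-t_0)w$. Then $(\partial_t\pm\Delta)F=0$ with the corresponding sign, $|F|\le Cd$ and $|\nabla F|\le C$. We have
\[
(\partial_t\pm\Delta)(\chi F)=R_1+R_2,\qquad R_1=F\,\partial_t\chi,\qquad R_2=\pm(2\nabla\chi\cdot\nabla F+F\Delta\chi).
\]
Both terms are supported in the layer $2\varrho\le d\le3\varrho$, where $|R_1|\le C|u|$ and $|R_2|\le C/\varrho$.

We measure norms in the variable $x=\xi-X(t)\in\Omega$. The layer has measure $O(\varrho)$ and lies in $\{d(x)\le4\varrho\}$. Thus $\|R_1\|\le C|u|\varrho^{1/2}$, and Hardy's inequality gives $\|R_2\|_{V^*}\le C\varrho^{1/2}$. As $\epsilon\to0$,
\begin{equation}\label{res}
\|R_1\|_{L^1(H)}+\|R_2\|_{L^2(V^*)}\le C\mathcal E^{1/2}+o(1).
\end{equation}
Take first $F=\Psi_0$. Since $X(T)=0$, the final value of $\Psi-\chi\Psi_0$ is $o(1)$ in $H$. Lemma \ref{lem:energy}, with time reversed, gives
\begin{equation}\label{err}
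\|\Psi-\chi\Psi_0\|_{L^\infty(H)}+\|\Psi-\chi\Psi_0\|_{L^2(V)}\le C\mathcal E^{1/2}+o(1).
\end{equation}
Take next $F=S(t-t_0)w$. Since $\chi=1$ on the support of $w$, Green's formula gives
\[
\int\Psi(t_0)w=\int\phi_1\chi(T)F(T)-\int_{t_0}^T\!\!\int(\Psi-\chi\Psi_0)(R_1+R_2)-\int_{t_0}^T\!\!\int\chi\Psi_0(R_1+R_2).
\]
The first term tends to $\int\Psi_0(t_0)w$. The second is bounded by $C\mathcal E+o(1)$, by \eqref{res} and \eqref{err}. The third is bounded by $C\int(\varrho^2|u|+\varrho)\,dt$. Finally, $\max|X|^{3/2}\le\frac32\int|X|^{1/2}|u|$, so that $\int|X|^2|u|\le\frac32\mathcal E$. Letting $\epsilon\to0$ proves the lemma.
\end{pf}

\begin{thm}\label{thm:sharp}
Let $\Omega$ be any smooth bounded domain. There are a nonzero $\beta\in C_c^\infty(\Omega)$ and $\varepsilon_0>0$ such that the following holds for $b=\nabla\beta$ and every $p\ge4/3$. None of the states $-s\beta$, $s>0$, can be steered to zero in a time $T\le\varepsilon_0$ by a control with $\|u\|_{L^p(0,T)}\le\varepsilon_0$.
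\end{thm}
\begin{pf}
We choose $\beta$ such that
\begin{equation}\label{beta}
\int\beta\phi_1>0,\qquad\int\beta\,\nabla\phi_1=0,\qquad\int\beta\,\nabla^2\phi_1\ \text{ is negative definite}.
\end{equation}
The function $\phi_1$ has these properties, since $\int\phi_1\nabla^2\phi_1=-\int\nabla\phi_1\otimes\nabla\phi_1$. The first and third conditions are open in $H$. The second defines a closed subspace of finite codimension, in which test functions are dense. So \eqref{beta} holds for some $\beta\in C_c^\infty(\Omega)$.

We take $\varepsilon_0\le1$, so that it suffices to treat $p=4/3$. We shall prove that
\begin{equation}\label{drift}
\langle y(T),\phi_1\rangle\le-cs
\end{equation}
whenever $y_0=-s\beta$, $T\le\varepsilon_0$, $u\in L^2$ and $\|u\|_{L^{4/3}}\le\varepsilon_0$, with $c>0$ independent of $T$ and $u$. Applied at all times $T'<T$, this gives the theorem. Note that $\max|X|\le\varepsilon_0$.

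For small $\xi$, put
\[
Q(t,\xi)=\int\beta(x)\Psi(t,x+\xi)\,dx,\qquad Z(t,\xi)=Q(t,\xi)-Q(t,0).
\]
In \eqref{dual} we have $G=-\nabla_\xi Z$. Since $Z(T,X(T))=0$, the chain rule gives
\begin{equation}\label{ident}
\langle y(T),\phi_1\rangle=-sQ(0,X(0))+Z(0,X(0))+\int_0^T\partial_tZ(t,X(t))\,dt .
\end{equation}
Define $Q_0$ and $Z_0$ in the same way from $\Psi_0$. By \eqref{beta}, for small $\xi$,
\[
Q_0\ge2c,\qquad Z_0\le-c|\xi|^2,\qquad\partial_tZ_0=\lambda_1Z_0\le-c|\xi|^2 .
\]
We have $\partial_tQ(t,\xi)=-\int\Delta\beta(x)\Psi(t,x+\xi)\,dx$, and likewise for $Q_0$. Lemma \ref{lem:wall}, applied to small translates of $\beta$, $\nabla\beta$ and $\nabla\Delta\beta$, therefore yields
\[
|Q-Q_0|\le C\mathcal E,\qquad|Z-Z_0|+|\partial_tZ-\partial_tZ_0|\le C\mathcal E|\xi| .
\]
For small $\varepsilon_0$ we get $Q(0,X(0))\ge c$. The sum of the last two terms of \eqref{ident} is at most
\[
-c\big(|X(0)|^2+\|X\|_{L^2}^2\big)+C\mathcal E\big(|X(0)|+\|X\|_{L^2}\big).
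\]
By \eqref{holder}, this is nonpositive when $\varepsilon_0$ is small. Hence \eqref{drift} holds.
\end{pf}

\begin{rem}\label{rem:lin}
For $N\ge2$ and any $b\in H^N$, the linearized system $\dot y=Ay+u\cdot b$ is not null controllable. This is the classical M\"untz-type obstruction (see \cite{AI}), and we recall the argument. Suppose that $u^k\in L^1$ steers $\phi_k$ to zero in time $T$. The functions $F_k(s)=\int_0^Te^{-s(T-t)}u^k(t)\,dt$ are bounded and holomorphic in $\operatorname{Re}s>0$, and
\[
F_k(\lambda_j)\cdot\langle b,\phi_j\rangle=-e^{-\lambda_kT}\delta_{jk}.
\]
In particular, the eigenvalues have multiplicity at most $N$. Let $\mathcal D\not\equiv0$ be a minor of maximal order of the matrix with columns $F_k$. By Cramer's rule, each $\mathcal DF_k$ is a combination, with holomorphic coefficients, of the columns used in $\mathcal D$. Hence $\mathcal D(\lambda_k)=0$ for all but finitely many $k$. Since $\sum1/\lambda_k=\infty$ by Weyl's law, this contradicts the Blaschke condition.
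\end{rem}

\begin{rem}
The support condition in (H2) cannot simply be removed. For $b=\nabla\phi_1$, the energy identity gives $\frac d{dt}\|y+\phi_1\|\le\lambda_1(1-\|y+\phi_1\|)$. If $y_0=-s\phi_1$ with $0<s<1$, it follows that $\|y(t)\|\ge se^{-\lambda_1t}$ for every control. In this case no control does better than $u=0$.
\end{rem}

\section{Conclusion}
On smooth bounded convex domains of dimension $N\ge2$, every nonzero compactly supported $H^1$ profile makes \eqref{sys} null controllable by $L^p$ controls with $p<4/3$, and allows any decay rate with bounded controls. The curl of the profile decides whether large states need a minimal time. The exponent $4/3$ is optimal for a small-time, small-control statement that covers all such profiles. Our proofs do not cover domains that violate (H1), or the profiles in $H^2\cap H^1_0$ allowed in \cite{AOY} whose support reaches the boundary. They also leave open which profiles admit exact null controls in $L^2$.

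\end{document}
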